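\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{A ratio limit theorem and a phase transition\\ in Cram\'er large deviations for martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_n$ be a normalized martingale whose quadratic characteristic is within $\delta^2$ of $1$. The known Cram\'er type expansions determine $\PP(X_n>x)$ only up to a factor $\exp\{O(x^3/\sqrt n)\}$, so they give no asymptotic equivalence beyond $x=o(n^{1/6})$. We show that two exact Gaussian laws persist almost up to $\sqrt n$, and we find where they stop. Put $x_n^*=27c_0\sqrt n/(2\log^3n)$ under the conditional Cram\'er condition with exponent $c_0$, and $x_n^*=6\sqrt n/(\gamma\log^2n)$ under the conditional Bernstein condition with third moment constant $\gamma$. Let $x\to\infty$ and $x\delta\to0$. Then $\PP(X_n>x+t/x)\sim e^{-t}\,\PP(X_n>x)$ if $x=o(x_n^*)$, and $\PP(\max_{k\le n}X_k>x)\sim2\,\PP(X_n>x)$ if $\limsup x/x_n^*<1$. Provided that the other constant in the moment condition is not too small, the first zone is optimal, and the second is optimal including its constant. As applications we obtain a Gumbel law for maxima of independent martingales, and a ratio limit theorem, valid up to $\sqrt n$ divided by a power of $\log n$, for bounded stationary sequences with positive asymptotic variance and mixing coefficients $\varphi(m)=O(m^{-1-\beta})$, $\beta>0$.
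\end{abstract}

\section{Introduction}

Let $U_1,U_2,\dots$ be i.i.d.\ random variables with mean $0$ and variance $1$ such that $\EE\exp\{c_0|U_1|\}<\infty$ for some $c_0>0$, and put $X_k=(U_1+\dots+U_k)/\sqrt n$ for $k\le n$. The theorem of Cram\'er \cite{Cr38}, in the form given by Petrov \cite{Pe54,Pe75}, states that for $0\le x=o(\sqrt n)$
\begin{equation}\label{cramer}
\PP(X_n>x)=\big(1-\Phi(x)\big)\exp\Big\{\frac{x^3}{\sqrt n}\,\Lambda\Big(\frac{x}{\sqrt n}\Big)\Big\}\big(1+o(1)\big),
\end{equation}
where $\Phi$ is the standard normal distribution function and $\Lambda$ is the Cram\'er series. Beyond $n^{1/6}$ the correction factor is in general far from $1$, but it hardly varies over distances of order $1/x$. Thus (\ref{cramer}) contains a law that does not depend on the distribution of $U_1$: whenever $x\to\infty$ and $x=o(\sqrt n)$,
\begin{equation}\label{ratio}
\frac{\PP(X_n>x+t/x)}{\PP(X_n>x)}\longrightarrow e^{-t}\qquad\text{for every real }t.
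\end{equation}
This ratio limit theorem describes the overshoot above a high level, governs the extremes of independent copies of $X_n$, and shows that perturbations of size $o(1/x)$ do not affect the tail. Its companion is the asymptotic reflection principle
\begin{equation}\label{reflect}
\PP\Big(\max_{k\le n}X_k>x\Big)=\big(2+o(1)\big)\,\PP(X_n>x);
\end{equation}
see Aleshkyavichene \cite{Al79} for large deviations of the maximum of independent sums.

From now on, for each $n$, let $(\xi_i,\FF_i)_{i=1,\dots,n}$ be martingale differences, with $\FF_0$ trivial. The dependence on $n$ is not shown. Write
\[
X_k=\sum_{i=1}^k\xi_i,\qquad \sigma_i^2=\EE(\xi_i^2|\FF_{i-1}),\qquad \langle X\rangle_k=\sum_{i=1}^k\sigma_i^2 .
\]
Cram\'er type expansions for bounded differences are due to Ra\v ckauskas \cite{Ra95} and to Grama and Haeusler \cite{GH00}. Fan, Grama and Liu reached the full range $x=o(\sqrt n)$, first under the conditional Bernstein condition \cite{FGL13}, and then \cite{FGL14} under the conditional Cram\'er condition of Liu and Watbled \cite{LW09}. When $\langle X\rangle_n=1$, their estimates give
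\begin{equation}\label{known}
\PP(X_n>x)=\big(1-\Phi(x)\big)\exp\big\{O(x^3/\sqrt n)+o(1)\big\}.
\end{equation}
Later work weakened the moment assumptions \cite{FGL20}, weakened the assumption on $\langle X\rangle_n$ \cite{FS24}, and treated vectors \cite{FKS26}. The term $x^3/\sqrt n$ is already present in (\ref{cramer}) and cannot be removed. In (\ref{known}), however, only its size is known. Hence these results imply (\ref{ratio}) only for $x=o(n^{1/6})$, and we know of no asymptotic equivalence for general martingales beyond that zone. Under weak dependence the Cram\'er series itself may be lost. For stationary Bernoulli shifts with polynomially decaying dependence, Jirak \cite{Ji26} proves an expansion up to $x=n^c$, with an explicit $c<1/2$, and shows that in general no Cram\'er polynomial describes the tails further out.

The purpose of this paper is to determine how far (\ref{ratio}) and (\ref{reflect}) hold for martingales. Under the hypotheses of \cite{FGL14}, with $\langle X\rangle_n$ close enough to $1$, both hold up to the order $\sqrt n/\log^3n$, in the precise sense of Theorem \ref{th1}. Under those of \cite{FGL13} the order is $\sqrt n/\log^2n$. These logarithms are necessary, and (\ref{reflect}) has a threshold with an explicit constant. In particular the two moment conditions, which are equivalent for i.i.d.\ summands, lead to different zones.

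The proof follows, on every time scale, the velocity that the martingale needs in order to reach $x$. The conditional skewness acts on this velocity as a small time dependent potential acts on a minimizer of the action. For such minimizers Khanin, Khmelev and Sobolevskii \cite{KKS05} proved, by comparison with a straight line on each scale, that the terminal velocity grows at most logarithmically in time, and they built potentials attaining this growth. Our argument is a probabilistic counterpart of theirs, in which the potential depends on the velocity and the constant is identified. We also use conjugate measures in the manner of \cite{Cr38,GH00}, with a parameter chosen by feedback. Martingales that adapt their skewness to their position go back to Bolthausen \cite{Bo82}.

Limits are taken as $n\to\infty$ unless another limit is indicated. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Relations between conditional expectations hold almost surely.

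\section{Main Results}

We use the following conditions, in which $c_0,c_1,H,\gamma$ are positive constants and $1\le i\le n$.
\begin{description}
\item[(A1)] $\EE(\exp\{c_0\sqrt n\,|\xi_i|\}\,|\,\FF_{i-1})\le c_1$.
\item[(B1)] $|\EE(\xi_i^k|\FF_{i-1})|\le\frac12k!\,(H/\sqrt n)^{k-2}\sigma_i^2$ for all $k\ge3$, and $|\EE(\xi_i^3|\FF_{i-1})|\le\gamma\,\sigma_i^2/\sqrt n$.
\item[(A2)] $|\langle X\rangle_n-1|\le\delta^2$, where $\delta=\delta_n\ge0$.
\end{description}
Conditions (A1) and (A2) are those of \cite{FGL14}. Condition (B1) is the Bernstein condition of \cite{FGL13}, since one may always take $\gamma=3H$. Define the \emph{critical level}
\begin{equation}\label{crit}
x_n^*=\frac{27\,c_0}{2}\,\frac{\sqrt n}{\log^3n}\quad\text{under (A1)},\qquad\qquad
x_n^*=\frac{6}{\gamma}\,\frac{\sqrt n}{\log^2n}\quad\text{under (B1)}.
\end{equation}

\begin{theorem}\label{th1}
Assume (A1) or (B1), and assume (A2). Let $x=x_n\to\infty$ satisfy $x\delta\to0$ and $\limsup x/x_n^*\le\kappa^2$, where $0\le\kappa<1$. Then the reflection principle (\ref{reflect}) holds, and for every $t\ge0$
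\begin{equation}\label{bounds}
\exp\Big\{-\frac{t}{(1-\kappa)^2}\Big\}-o(1)\ \le\ \frac{\PP(X_n>x+t/x)}{\PP(X_n>x)}\ \le\ \exp\Big\{-\frac{t}{(1+\kappa)^2}\Big\}+o(1).
\end{equation}
In particular, the ratio limit theorem (\ref{ratio}) holds if $x\to\infty$ and $x=o(\min\{x_n^*,\delta^{-1}\})$.
\end{theorem}

The same statements hold for $-X$. The restriction $x\delta\to0$ is the one under which \cite{FGL14} obtains an equivalence in the zone $o(n^{1/6})$. The next theorem shows that the role of $x_n^*$ is exact.

\begin{theorem}\label{th2}
Consider either (A1) with $c_1>\EE e^{c_0|\mathcal N|}$, where $\mathcal N$ is standard normal, or (B1) with $H\ge H_0(\gamma)$, a constant depending only on $\gamma$. Let $x/x_n^*\to\kappa^2$, where $0<\kappa<\infty$. For large $n$ there are martingales that satisfy the chosen condition and have the following properties.
\begin{enumerate}
\item[(i)] For each $b\in(-1,1)$ with $b\kappa<1$, there are such martingales with $\langle X\rangle_n=1$ and
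\[
\frac{\PP(X_n>x+t/x)}{\PP(X_n>x)}\longrightarrow\exp\Big\{-\frac{t}{(1-b\kappa)^2}\Big\}\qquad\text{for every }t\ge0 .
\]
\item[(ii)] If $\kappa>1$, there are such martingales with $\langle X\rangle_n=1$ and
\begin{equation}\label{atom}
\liminf\ \PP\big(X_n\le x+C/\sqrt n\ \big|\ X_n>x\big)>0 .
\end{equation}
There are also such martingales, satisfying (A2) with $\delta=O(n^{-1/2})$, for which (\ref{reflect}) fails.
\end{enumerate}
\end{theorem}

Thus both bounds in (\ref{bounds}) are sharp, and the zone $x=o(x_n^*)$ of (\ref{ratio}) cannot be replaced by $x\le c\,x_n^*$ for any $c>0$. There is a phase transition at $x_n^*$. For $\kappa<1$ the overshoot is always of order $1/x$. For $\kappa>1$ it can have, with positive probability, the order $1/\sqrt n$ of a single step, which (\ref{ratio}) excludes for i.i.d.\ sums in the whole range $x=o(\sqrt n)$. We do not decide whether (\ref{reflect}) holds at $\kappa=1$.

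The bounds (\ref{bounds}) follow from a principle that does not use the martingale property. It is stated in units in which the level and the time horizon both equal $T=x^2$.

\begin{theorem}\label{th3}
Let $0\le\kappa<1$, and let $I\subset(0,\infty)$ be a compact interval whose interior contains $(1+\kappa)^{-2}$ and $(1-\kappa)^{-2}$. For each $n$ let $(Z_u,\GG_u)_{0\le u\le T}$ be an adapted process, with $Z_0=0$, $\GG_0$ trivial and $T=T_n\to\infty$. Suppose that for all $\lambda\in I$ and $0\le u<u+\ell\le T$
\begin{equation}\label{G}
\Big|\log\EE\big(e^{\lambda(Z_{u+\ell}-Z_u)}\,\big|\,\GG_u\big)-\frac{\lambda^2\ell}{2}\Big|\le\lambda^3\omega(\ell)\,\ell+e_n ,
\end{equation}
where $e_n\to0$ and $\omega=\omega_n$ is a positive nonincreasing function on $(0,T]$, both nonrandom, with
\begin{equation}\label{omega}
\sup_\ell\omega(\ell)\to0,\qquad \sup_\ell\frac{\omega(\ell/2)}{\omega(\ell)}\to1,\qquad \limsup\int_1^T\sqrt{\omega(\ell)}\,\frac{d\ell}{\ell}\le\kappa .
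\end{equation}
Then $\log\PP(Z_T>T)\sim-T/2$, and for every $t\ge0$ the ratio $\PP(Z_T>T+t)/\PP(Z_T>T)$ satisfies the two bounds in (\ref{bounds}).
\end{theorem}

Note that the error allowed in (\ref{G}) over the whole time interval may be as large as $T/\log^2T$. We give two applications. The first extends to martingales the Gumbel law for maxima of independent sums, for which see \cite{ACH97}.

\begin{corollary}\label{co1}
Assume (A1) or (B1), and assume (A2). Let $X_n^{(1)},\dots,X_n^{(N)}$ be independent copies of $X_n$, where $N\to\infty$ and $\sqrt{\log N}=o(\min\{x_n^*,\delta^{-1}\})$. Put $b_n=\inf\{y:\PP(X_n>y)\le1/N\}$. Then, for every real $t$,
\[
\PP\Big(\sqrt{2\log N}\,\big(\max_{j\le N}X_n^{(j)}-b_n\big)\le t\Big)\longrightarrow\exp\{-e^{-t}\}.
\]
\end{corollary}

The second application needs no condition such as (A2).

\begin{corollary}\label{co2}
Let $(U_i)$ be a bounded, centered, strictly stationary sequence whose uniform mixing coefficients satisfy $\varphi(m)=O(m^{-1-\beta})$ for some $\beta\in(0,1/2]$. Put $S_n=U_1+\dots+U_n$ and suppose that $\sigma^2=\lim\EE S_n^2/n>0$. Then (\ref{ratio}) holds with $S_n/(\sigma\sqrt n)$ in place of $X_n$ whenever $x\to\infty$ and $x=o\big(\sqrt n/(\log n)^{2+1/\beta}\big)$.
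\end{corollary}

\section{Proof of Theorem \ref{th3}}\label{sec3}

Fix $\eta\in(0,1)$ so small that $\kappa'=(1+\eta)^3\kappa+\eta<1$ and that the intervals
\[
I_0=\big[(1+\kappa')^{-2},(1-\kappa')^{-2}\big],\qquad I_1=\big[(1-\eta)\min I_0,\ (1+\eta)\max I_0\big]
\]
lie in the interior of $I$. In this section $c$ and $C$ depend only on $I$. We choose three more parameters, in this order: a number $q\in[1/2,1)$ close enough to $1$, an integer $K$ such that $q(1-q^K)\ge(1+\eta)^{-2}$, and a large enough number $R$. Each may depend on the previous ones. After that, $n$ is taken large. Put
\[
\theta=1-q,\qquad r_j=Tq^j,\qquad \ell_j=r_j-r_{j+1}=\theta r_j,\qquad \HH_j=\GG_{T-r_j},
\]
and let $J$ be the last index with $r_J\ge R$, so that $r_J\le2R$. Define
\[
A=\{Z_T>T\},\qquad \Delta_j=Z_{T-r_{j+1}}-Z_{T-r_j},\qquad V_j=\frac{T-Z_{T-r_j}}{r_j}.
\]
So $V_j$ is the velocity needed to reach the level when the time $r_j$ remains, and $V_0=1$. Our goal is to show that, given $A$, the terminal velocity $V_J$ lies in $I_0$ with high probability.

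By (\ref{omega}), $\omega(\ell)\le(1+o(1))^{1+\log_2(r/\ell)}\,\omega(r)$ for $\ell\le r$. Hence, uniformly in $j$,
\begin{equation}\label{slow}
\sum_{k\ge j}\omega(\ell_k)\ell_k\le(1+o(1))\,\omega(r_j)r_j,\qquad \sum_{k\ge j}\omega(\ell_k)^2\ell_k^2\le2\theta\,\omega(r_j)^2r_j^2 .
\end{equation}
Since $\omega$ is nonincreasing and we may assume $\theta R\ge1$, we also have
\begin{equation}\label{dini}
\log\frac1q\ \sum_{k<J}\sqrt{\omega(r_k)}\ \le\ \log\frac1q\ \sum_{k<J}\sqrt{\omega(\ell_k)}\ \le\ \kappa+o(1).
\end{equation}
We work with regular conditional distributions. By continuity, (\ref{G}) holds for all $\lambda\in I$ outside a single null set, so it can be used with a $\GG_u$-measurable $\lambda$.

\begin{lemma}\label{last}
For each fixed $t$, uniformly on $\{V_J\in I\}$,
\[
\PP(Z_T>T+t\,|\,\HH_J)=(1+o(1))\Big(1-\Phi\big(V_J\sqrt{r_J}+t/\sqrt{r_J}\big)\Big).
\]
\end{lemma}

\begin{proof}
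Take any sequence $\mu_n$ of conditional laws of $Z_T-Z_{T-r_J}$ satisfying (\ref{G}), and pass to a subsequence along which $r_J\to r$ and $y_n=V_Jr_J+t\to y$. Then $\int e^{\lambda z}\mu_n(dz)\to e^{\lambda^2r/2}$ on $I$, which is a neighbourhood of $1$. By the continuity theorem for moment generating functions, the measures $e^z\mu_n(dz)$ converge weakly to $e^z\mu(dz)$, where $\mu=N(0,r)$. Integrating $e^{-z}\mathbf 1_{\{z>y_n\}}$ gives $\mu_n(y_n,\infty)\to\mu(y,\infty)>0$.
\end{proof}

We next construct the conjugate law of one block. For $k<J$ put
\[
\psi_k(\lambda)=\log\EE(e^{\lambda\Delta_k}|\HH_k),\qquad f_k(\lambda)=\psi_k(\lambda)-\lambda V_k\ell_k+\tfrac12V_k^2\ell_k,\qquad \zeta_k=\Delta_k-V_k\ell_k ,
\]
and $\Gamma_k=1+(\max I)^3\omega(\ell_k)\ell_k$. By (\ref{G}),
\begin{equation}\label{f}
\big|f_k(\lambda)-\tfrac12\ell_k(\lambda-V_k)^2\big|\le\lambda^3\omega(\ell_k)\ell_k+1\le\Gamma_k,\qquad\lambda\in I .
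\end{equation}
The ratio $\Gamma_k/\ell_k\le1/(\theta R)+o(1)$ is as small as we wish.

\begin{lemma}\label{tilt}
On $\{V_k\in I_1\}$ there is an $\HH_k$-measurable $\lambda_k\in I$, with $|\lambda_k-V_k|\le2\sqrt{\Gamma_k/\ell_k}$, such that under the conditional law with density $\exp\{\lambda_k\Delta_k-\psi_k(\lambda_k)\}$ the variable $\zeta_k$ has mean $0$ and variance at most $C\Gamma_k\ell_k$.
\end{lemma}

\begin{proof}
Let $h=\sqrt{\Gamma_k/\ell_k}$, so that $[V_k-3h,V_k+3h]\subset I$. Let $\lambda_k$ minimize $f_k$ on $I$. From $f_k(\lambda_k)\le f_k(V_k)$ and (\ref{f}) we get $|\lambda_k-V_k|\le2h$. Thus $f_k'(\lambda_k)=0$, which says that $\zeta_k$ is centered under the tilted law. Under that law, by (\ref{f}), the expectation of $e^{\pm h\zeta_k}$ is $\exp\{f_k(\lambda_k\pm h)-f_k(\lambda_k)\}\le e^{7\Gamma_k}$. So $h|\zeta_k|$ exceeds $z$ with probability at most $2e^{7\Gamma_k-z}$. As $\Gamma_k\ge1$, the second moment of $\zeta_k$ is at most $C\Gamma_k^2/h^2=C\Gamma_k\ell_k$.
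\end{proof}

In the following lower bound, the coefficient of $\omega$ is essentially the one in (\ref{G}). This is needed for the exact threshold.

\begin{lemma}\label{lower}
For $j<J$, on $\{V_j\in I_0\}$,
\[
\PP(A|\HH_j)\ge\exp\Big\{-\tfrac12V_j^2r_j-(1+\eta)\,\omega(r_j)V_j^3r_j-\sqrt{r_j}\Big\}.
\]
\end{lemma}

\begin{proof}
We argue conditionally on $\HH_j$ and write $v=V_j$, $r=r_j$. Let $\nu$ be the first $k\ge j$ such that $|V_k-v|>\eta v/20$ or $k=J$. For $j\le k<\nu$ we have $V_k\in I_1$ and $\lambda_k\le(1+\eta/10)v$. Define a probability measure $\QQ$ by
\[
\frac{d\QQ}{d\PP}=\prod_{j\le k<\nu}\exp\{\lambda_k\Delta_k-\psi_k(\lambda_k)\}.
\]
Since $V_{k+1}=V_k-\zeta_k/r_{k+1}$, the sequence $V_{k\wedge\nu}$ is a $\QQ$-martingale. By Lemma \ref{tilt}, (\ref{dini}) and $\sup\omega\to0$,
\[
\EE_\QQ(V_\nu-v)^2\le C\sum_{k<J}\frac{\Gamma_k\ell_k}{r_{k+1}^2}\le C\sum_{k<J}\Big(\frac{\theta}{r_k}+\theta^2\omega(\ell_k)\Big)\le\frac CR+o(1).
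\]
Hence $\nu=J$ and $V_J\in I_1$ with $\QQ$-probability at least $3/4$.

Expanding the square of $V_{k+1}=V_k-\zeta_k/r_{k+1}$ and summing over $k$, we obtain
\begin{equation}\label{ident}
\log\frac{d\QQ}{d\PP}+\frac{V_\nu^2r_\nu}{2}-\frac{v^2r}{2}
=-\sum_{j\le k<\nu}f_k(\lambda_k)+\sum_{j\le k<\nu}(\lambda_k-V_k)\zeta_k+\sum_{j\le k<\nu}\frac{\zeta_k^2}{2r_{k+1}} .
\end{equation}
By (\ref{f}) and (\ref{slow}), the first term on the right is at most $(1+\eta/2)\,\omega(r)v^3r+(J-j)$. The second term is a sum of $\QQ$-martingale differences, with second moment at most
\[
C\sum_{j\le k<J}\Gamma_k^2\le C\big(J-j+\theta\,\omega(r)^2r^2\big).
\]
The third term has $\QQ$-expectation at most $C\theta\sum_{j\le k<J}\Gamma_k\le C\theta\,(J-j+\omega(r)r)$. By Markov's inequality, with $\QQ$-probability at least $3/4$ the last two terms add up to at most $C(J-j+\sqrt\theta\,\omega(r)r)$. We choose $q$ so that this $C\sqrt\theta$ is at most $\frac\eta2(\min I)^3$.

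There is therefore an event in $\HH_J$, of $\QQ$-probability at least $1/2$, on which $\nu=J$, $V_J\in I_1$, and (\ref{ident}) is at most $(1+\eta)\,\omega(r)v^3r+C(J-j)$. On this event Lemma \ref{last} gives $\PP(A|\HH_J)\ge c\,r^{-1/2}\exp\{-V_J^2r_J/2\}$. Consequently
\[
\PP(A|\HH_j)\ge c\,r^{-1/2}\exp\big\{-\tfrac12v^2r-(1+\eta)\,\omega(r)v^3r-C(J-j)\big\}.
\]
Finally $J-j\le\theta^{-1}\log r$, and the terms of order $\log r$ add up to less than $\sqrt r$ for $r\ge R$.
\end{proof}

We now bound weighted averages of the increments of the velocity. For $m\in\{1,K\}$ and $j+m\le J$ put
\[
w_{k,m}=\frac{\theta q^k}{1-q^m},\qquad D_{j,m}=\sum_{k=0}^{m-1}w_{k,m}(V_{j+k+1}-V_{j+k}),\qquad s_m^2=\frac{\theta^2}{q(1-q^m)} .
\]
The weights $w_{0,m},\dots,w_{m-1,m}$ add up to $1$. On $\{V_j\in I_0\}$ define $d_j>0$ by
\[
d_j^2=4(1+\eta)\,\omega(r_j)V_j^3+6\,r_j^{-1/2}.
\]
Note that $d_j\le3R^{-1/4}$ for large $n$.

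\begin{lemma}\label{upper}
For $m\in\{1,K\}$ and $j+m\le J$, on $\{V_j\in I_0\}$,
\[
\PP\big(A\cap\{|D_{j,m}|>s_md_j\}\,\big|\,\HH_j\big)\le2e^{-\sqrt{r_j}}\ \PP(A|\HH_j).
\]
\end{lemma}

\begin{proof}
Write $v,r,d,s,D$ for $V_j,r_j,d_j,s_m,D_{j,m}$. Let $\chi=Z_T-T$ and
\[
\widetilde V_k=\frac{Z_T-Z_{T-r_k}}{r_k}=V_k+\frac{\chi}{r_k},
\]
and let $\widetilde D$ be defined as $D$, with $\widetilde V$ in place of $V$. Put $\mu=\pm\, dr/s$. Then $\mu(\widetilde D-D)=O(d)\chi$, where in this proof the constants in $O(\cdot)$ depend only on $q$ and $K$. For large $R$ the factor $O(d)$ is smaller than $v$ in absolute value. Hence
\[
v\chi+\mu\widetilde D\ \ge\ \mu D\ >\ d^2r\qquad\text{on }A\cap\{\pm D>sd\}.
\]
We have $v\chi+\mu\widetilde D=-v^2r+F$, where $F=v(Z_T-Z_{T-r})+\mu\widetilde D$. This $F$ is a linear combination of the $m+1$ consecutive increments $\Delta_j,\dots,\Delta_{j+m-1}$ and $Z_T-Z_{T-r_{j+m}}$, with $\HH_j$-measurable coefficients $v+O(d)\in I$.

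The sum of the squared coefficients, each multiplied by the length of its interval, is the variance that $F$ would have if $Z$ were a Brownian motion. In that case $\mathrm{Cov}(\widetilde V_k,\widetilde V_l)=1/r_k$ for $k\le l$. So the differences $\widetilde V_{k+1}-\widetilde V_k$, $k\ge j$, are uncorrelated with each other and with $\widetilde V_j$, and their variances are $\theta/(qr_k)$. The sum in question is thus
\[
v^2r+\mu^2\sum_{k=0}^{m-1}\frac{w_{k,m}^2\,\theta}{q^{k+1}r}=v^2r+\frac{\mu^2s^2}{r}=v^2r+d^2r .
\]
All $m+1$ intervals have length at least $\theta q^Kr$, so on each of them $\omega\le(1+o(1))\,\omega(r)$. Applying (\ref{G}) to them one after the other, we find for large $R$ and $n$
\[
\log\EE(e^F|\HH_j)\le\tfrac12v^2r+\tfrac12d^2r+(1+\eta)\,\omega(r)v^3r+1 .
\]
By Markov's inequality and Lemma \ref{lower},
\[
\frac{\PP(A\cap\{\pm D>sd\}\,|\,\HH_j)}{\PP(A|\HH_j)}\le\exp\Big\{-\tfrac12d^2r+2(1+\eta)\,\omega(r)v^3r+\sqrt r+1\Big\}=e^{1-2\sqrt r}\le e^{-\sqrt r}.\qedhere
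\]
\end{proof}

\begin{lemma}\label{velocity}
We have $\PP(V_J\notin I_0\,|\,A)\le\pi_R$, where $\pi_R=4\sum_{i\ge0}\exp\{-\sqrt{Rq^{-i}}\}\to0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
By Lemma \ref{upper}, outside an event of conditional probability at most $\pi_R$ given $A$,
\begin{equation}\label{good}
|D_{j,m}|\le s_md_j\qquad\text{whenever }m\in\{1,K\},\ j+m\le J\text{ and }V_j\in I_0 .
\end{equation}
Assume (\ref{good}), and suppose that there is a first index $j^*\le J$ with $V_{j^*}\notin I_0$. The case $m=1$ gives
\begin{equation}\label{step}
|V_{j+1}-V_j|\le3R^{-1/4},\qquad j<j^* .
\end{equation}
As $V_0=1$ is an interior point of $I_0$, it follows that $j^*\ge K$ when $R$ is large. Consider the moving averages $W_j=\sum_{k<K}w_{k,K}V_{j+k}$. For $j\le j^*-K$ we have $W_{j+1}-W_j=D_{j,K}$, and by (\ref{step}) both $W_j$ and $W_{j+1}$ are within $3KR^{-1/4}$ of $V_j$. The mean value theorem gives, for large $R$,
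\[
\big|W_{j+1}^{-1/2}-W_j^{-1/2}\big|\le\frac{1+\eta}{2}\,V_j^{-3/2}s_Kd_j\le(1+\eta)^{3/2}s_K\sqrt{\omega(r_j)}+Cr_j^{-1/4}.
\]
By the choice of $K$, $s_K\le(1+\eta)\theta\le(1+\eta)\log(1/q)$. We sum over $j\le j^*-K$, use (\ref{dini}), and compare $W_0$ with $V_0$ and $W_{j^*-K+1}$ with $V_{j^*}$ by (\ref{step}). This yields
\[
\big|V_{j^*}^{-1/2}-1\big|\le(1+\eta)^{5/2}\kappa+o(1)+C(K+\theta^{-1})R^{-1/4}<\kappa' .
\]
So $V_{j^*}\in I_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Lemma \ref{lower} with $j=0$, and Markov's inequality with (\ref{G}) at $\lambda=1$, give $\log\PP(A)\sim-T/2$. For $t\ge0$, Lemmas \ref{last} and \ref{velocity} give
\[
\frac{\PP(Z_T>T+t)}{\PP(A)}=\EE\left(\frac{1-\Phi(V_J\sqrt{r_J}+t/\sqrt{r_J})}{1-\Phi(V_J\sqrt{r_J})}\,\mathbf 1_{\{V_J\in I_0\}}\ \Big|\ A\right)+O(\pi_R)+o(1).
\]
By the asymptotics of Mills' ratio, the fraction inside differs from $e^{-tV_J}$ by a quantity that tends to $0$ as $R\to\infty$, uniformly for $V_J\in I_0$. It remains to let $n\to\infty$, then $R\to\infty$, and then $\eta\to0$.
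\end{proof}

\section{Proofs of Theorem \ref{th1} and of the corollaries}

Under the assumptions of Theorem \ref{th1}, put $T=x^2$ and $\eps=x/\sqrt n$. Then $\eps=O(\log^{-3}n)$ under (A1) and $\eps=O(\log^{-2}n)$ under (B1). Define stopping times
\[
\tau(u)=n\wedge\min\{k\ge0:\ x^2\langle X\rangle_k\ge u\}\quad(0\le u<T),\qquad\tau(T)=n,
\]
and let $Z_u=xX_{\tau(u)}$ and $\GG_u=\FF_{\tau(u)}$. In both cases $\sigma_i^2\le C/n$; under (B1) this follows from $\sigma_i^4\le\EE(\xi_i^4|\FF_{i-1})\le12H^2\sigma_i^2/n$. Therefore, by (A2),
\begin{equation}\label{clock}
\big|x^2\langle X\rangle_{\tau(u)}-u\big|\le x^2(\delta^2+C/n)=o(1),\qquad0\le u\le T .
\end{equation}

\begin{lemma}\label{verify}
For every compact interval $I\subset(0,\infty)$, the process $Z$ satisfies (\ref{G}) and (\ref{omega}).
\end{lemma}

\begin{proof}
Let $\Psi=\sum\log\EE(e^{\lambda x\xi_i}|\FF_{i-1})$, where all sums in this proof run over $\tau(u)<i\le\tau(u+\ell)$. By optional stopping, $\exp\{\lambda(Z_{u+\ell}-Z_u)-\Psi\}$ has conditional expectation $1$ given $\GG_u$. So it is enough to bound $|\Psi-\lambda^2\ell/2|$ by the right side of (\ref{G}). Write $\bar\xi_i=\sqrt n\,\xi_i$, $\bar\sigma_i^2=n\sigma_i^2\le C$ and $h=\lambda\eps\to0$. By (\ref{clock}), $\eps^2\sum\bar\sigma_i^2=\ell+o(1)$. All terms $o(1)$ are uniform in $u$, $\ell$, $\lambda$ and the sample point.

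Under (B1), the Taylor series of the exponential and of the logarithm give
\[
\big|\log\EE(e^{h\bar\xi_i}|\FF_{i-1})-\tfrac12h^2\bar\sigma_i^2\big|\le\big(\tfrac\gamma6+Ch\big)h^3\bar\sigma_i^2 .
\]
So (\ref{G}) holds with the constant function $\omega=(1+o(1))\gamma\eps/6$. Since $T\le n$, the integral in (\ref{omega}) is at most $(1+o(1))\sqrt{\gamma\eps/6}\,\log n=(1+o(1))\sqrt{x/x_n^*}$.

Under (A1), put $m_i=\EE(|\bar\xi_i|^3e^{h|\bar\xi_i|}\,|\,\FF_{i-1})\le C$. Taylor's formula now gives
\[
\big|\log\EE(e^{h\bar\xi_i}|\FF_{i-1})-\tfrac12h^2\bar\sigma_i^2\big|\le\big(\tfrac16+o(1)\big)h^3m_i+Ch^4\bar\sigma_i^2 .
\]
We truncate at a level that depends on the length of the interval, namely
\[
L=L(\ell)=\frac1{c_0}\Big(\log\frac{T}{\ell\vee1}+4\log\log n\Big).
\]
Then $L\to\infty$, $L=O(\log n)$ and $hL\to0$. The function $y^3e^{(h-c_0)y}$ decreases on $[L,\infty)$, so
\[
m_i\le Le^{hL}\bar\sigma_i^2+c_1L^3e^{(h-c_0)L}\le(1+o(1))L\bar\sigma_i^2+\frac{C(\ell\vee1)}{T\log n}.
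\]
There are at most $n$ summands, and $n\eps^2=T$. Hence $\eps^2\sum m_i\le(1+o(1))L\ell+o(L)$. As $\eps L\to0$, we obtain (\ref{G}) with $\omega(\ell)=(1+o(1))\,\eps L(\ell)/6$, where the factor $1+o(1)$ does not depend on $\ell$. The first two conditions in (\ref{omega}) are clear, and
\[
\int_1^T\sqrt{\omega(\ell)}\,\frac{d\ell}\ell\le(1+o(1))\sqrt{\frac{\eps}{6c_0}}\cdot\frac23(\log n)^{3/2}=(1+o(1))\sqrt{x/x_n^*}.\qedhere
\]
\end{proof}

For the reflection principle we need the bound
\begin{equation}\label{fourth}
x^4\,\EE(\xi_i^4|\FF_{i-1})\le o(1)\,(x^2\sigma_i^2+1/n).
\end{equation}
It is immediate under (B1). Under (A1) it follows by truncating $\sqrt n\,|\xi_i|$ at $3c_0^{-1}\log n$.

\begin{lemma}\label{stay}
There is an absolute constant $c>0$ such that, for large $n$, every $u\in[0,T]$ and every stopping time $\nu$,
\[
\PP(Z_u>xX_\nu-1\,|\,\FF_\nu)\ge c\qquad\text{on }\{\nu\le\tau(u)\}.
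\]
\end{lemma}

\begin{proof}
Condition on $\FF_\nu$. The variable $\zeta=Z_u-xX_\nu$ is a centered martingale increment. By (\ref{clock}), its quadratic characteristic is $w+o(1)$, where $w=u-x^2\langle X\rangle_\nu$ is $\FF_\nu$-measurable. If $w\le1/2$, use Chebyshev's inequality. Otherwise $\EE\zeta^2\ge w/2$, and $\EE\zeta^4\le Cw^2$ by (\ref{fourth}) and Rosenthal's inequality \cite[Theorem 2.12]{HH80}. For a centered variable, H\"older's inequality gives $\PP(\zeta>0)\ge(\EE\zeta^2)^2/(4\EE\zeta^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Since $\{Z_T>T+t\}=\{X_n>x+t/x\}$, the bounds (\ref{bounds}) follow from Lemma \ref{verify} and Theorem \ref{th3}. For $\kappa=0$ they give (\ref{ratio}) for $t\ge0$, and the convergence is locally uniform in $t$ by monotonicity. For $t<0$ we apply this result at the level $x+t/x$.

To prove (\ref{reflect}) we use the notation of Section \ref{sec3}. Below, $C$ does not depend on $R$. The process $Z_u+2u/T$ satisfies (\ref{G}) and (\ref{omega}) with $\omega+C/T$ in place of $\omega$, and its terminal velocity differs from $V_J$ by at most $2/R$. Let $B=\{V_J\notin I_1\}$. Applying to this process first Lemma \ref{velocity}, and then Theorem \ref{th3} with $t=2$, we get
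\begin{equation}\label{shift}
\PP(\{Z_T>T-2\}\cap B)\le\pi_R\,\PP(Z_T>T-2)\le C\pi_R\,\PP(A).
\end{equation}
Let $\rho=\min\{k:X_k>x\}$, with $\min\emptyset=\infty$, and let $\tau_J=\tau(T-r_J)$. The event $\{Z_{T-r_J}>T-1\}$ is contained in $B$, because $V_J<1/R$ on it. Using Lemma \ref{stay} at time $\rho$ and again at time $\tau_J$, we find
\[
c^2\,\PP(\rho\le\tau_J)\le\PP(Z_{T-r_J}>T-1,\ Z_T>T-2)\le\PP(\{Z_T>T-2\}\cap B).
\]
One application of the same lemma gives $c\,\PP(\{\tau_J<\rho\le n\}\cap B)\le\PP(\{Z_T>T-2\}\cap B)$. So the event $G=\{\rho>\tau_J,\ V_J\in I_1\}\in\HH_J$ satisfies, by (\ref{shift}),
\begin{equation}\label{offG}
\PP(A\setminus G)\le\PP(\{\rho\le n\}\setminus G)\le C\pi_R\,\PP(A).
\end{equation}

On $G$ we use the martingale invariance principle \cite{DR78} in the following form. If the quadratic characteristics of an array of martingales tend to a constant $r>0$, and the sums of the conditional fourth moments of the differences tend to $0$, then the maxima converge in law to the maximum of a Brownian motion on $[0,r]$. By (\ref{clock}) and (\ref{fourth}), this applies to the conditional laws of $(x\xi_i)_{\tau_J<i\le n}$ given $\HH_J$, along any subsequence on which $r_J$ converges. Hence, for fixed $R$ and uniformly on $G$,
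\[
\PP(\rho\le n\,|\,\HH_J)=(2+o(1))\big(1-\Phi(V_J\sqrt{r_J})\big)=(2+o(1))\,\PP(A|\HH_J),
\]
the last step by Lemma \ref{last}. With (\ref{offG}) this gives $\PP(\rho\le n)=(2+o(1)+O(\pi_R))\,\PP(A)$. Now let $n\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
By Theorem \ref{th3} and Lemma \ref{verify}, $\log\PP(X_n>x)\sim-x^2/2$ when $x$ is a fixed positive multiple of $\sqrt{\log N}$. Hence $b_n\sim\sqrt{2\log N}$. For every $\eta>0$ we have $\PP(X_n>b_n)\le1/N<\PP(X_n>b_n-\eta/b_n)$, so (\ref{ratio}) yields $N\PP(X_n>b_n)\to1$. A second use of (\ref{ratio}) gives $N\PP(X_n>b_n+t/\sqrt{2\log N})\to e^{-t}$, which is equivalent to the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co2}]
We may assume $\sigma=1$. Let $\FF_k=\sigma(U_1,\dots,U_k)$. If $f$ is a bounded function of $(U_i)_{i\ge k+m}$, then $|\EE(f|\FF_k)-\EE f|\le2\varphi(m)\|f\|_\infty$. Hence $M_k=S_k+\sum_{i>k}\EE(U_i|\FF_k)$ is a martingale with bounded differences, $M_0=0$ and $|M_k-S_k|\le C$. The same inequality shows that $\EE(U_{k+i}U_{k+i+d}|\FF_k)$ differs from its mean by at most $C\varphi(i\vee d)$. Moreover $\EE S_m^2=m+O(m^{1-\beta})$. Summing over $i$ and $d$, and using $\beta\le1/2$ to pass from $S$ to $M$, we get
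\[
\EE\big((M_{k+m}-M_k)^2\,\big|\,\FF_k\big)=m+O(m^{1-\beta}).
\]
For $h>0$ with $h^2m\le1$, Taylor's formula and Azuma's inequality then give
\[
\log\EE\big(e^{h(M_{k+m}-M_k)}\,\big|\,\FF_k\big)=\tfrac12h^2m\,\big(1+O(m^{-\beta}+h\sqrt m)\big).
\]
Take $T=x^2$, $\eps=x/\sqrt n$, $Z_u=\eps M_{\lfloor nu/T\rfloor}$ and $h=\lambda\eps$. Cut any interval into blocks of $m=\lceil\eps^{-2/(1+2\beta)}\rceil$ steps and one shorter block, which contributes $O(h^2m)=o(1)$. This proves (\ref{G}) with $\omega=C\eps^{2\beta/(1+2\beta)}$. The assumption on $x$ means that $\sqrt\omega\,\log n\to0$. So Theorem \ref{th3} with $\kappa=0$ gives (\ref{ratio}) for $M_n/\sqrt n$, negative $t$ being treated as before. Finally $|S_n-M_n|/\sqrt n=o(1/x)$, so (\ref{ratio}) passes to $S_n/\sqrt n$.
\end{proof}

\section{Proof of Theorem \ref{th2}}

We prescribe a curve along which the velocity changes almost as fast as Lemma \ref{upper} permits. The martingale is skewed to the right as long as it follows the curve, and to the left once it has missed it. Then almost every path that ends above the level follows the curve.

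Put $T=x^2$ and $\eps=x/\sqrt n$, and in the case (A1) put $\gamma=1$. In part (i) the number $b$ is given; in part (ii) choose $b\in(1/\kappa,1)$. Fix $q\in(b^2,1)$ and then a small constant $\alpha>0$. In this section the constants in $O(\alpha)$ and $O(\sqrt\alpha)$ depend only on $b$ and $q$, and $n$ is so large that terms $o(1)$ are absorbed in them. We now set
\[
r_k=Tq^k/\log^4n\quad(0\le k\le J),\qquad r_{J+1}=0,\qquad\ell_k=r_k-r_{k+1},
\]
where $J$ is the last index with $Tq^J/\log^4n\ge\log^{12}n$. Thus $J\log(1/q)\sim\log n$.

\medskip\noindent\emph{The curve.}
In the case (B1) let $\bar a_k=\gamma\eps$. In the case (A1) let $\bar a_k=\eps L_k$, where
\[
L_k=c_0^{-1}\big(\log(T/r_k)-3\log\log n\big)\ge c_0^{-1}\log\log n .
\]
In both cases $\gamma\eps\le\bar a_k=O(\log^{-2}n)$ and $\bar a_{k+1}/\bar a_k\to1$ uniformly in $k$. By (\ref{crit}),
\begin{equation}\label{sumk}
\log\frac1q\ \sum_{k<J}\sqrt{\bar a_k/6}\longrightarrow\kappa .
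\end{equation}
Let $v_{\max}=\alpha/(\gamma\eps)$ and $v_0=1$, and define recursively
\[
a_k=\min\Big\{\bar a_k,\frac{\alpha}{v_k}\Big\},\qquad
v_{k+1}^{-1/2}=\max\Big\{v_k^{-1/2}-b\log\frac1q\,\sqrt{\frac{a_k}{6}},\ \ v_{\max}^{-1/2}\Big\}.
\]
Then $c\le v_k\le v_{\max}$ and $a_k\ge\gamma\eps$. Also $v_ka_i\le\alpha$ for $i\ge k$, because $v_k$ is nondecreasing if $b>0$, and $v_k\le1$ otherwise. The ratios $v_{k+1}/v_k$ and $a_{k+1}/a_k$ are $1+O(\sqrt\alpha)$. With $g_k=a_kv_k^3/6$, we have
\begin{equation}\label{incr}
(v_{k+1}-v_k)^2\le\big(1+O(\sqrt\alpha)\big)\,4b^2\log^2(1/q)\,g_k .
\end{equation}
Since $\ell_i\le q^{i-k}r_k$ and $\sum_{i\ge k}\ell_i=r_k$, for small $\alpha$ we have
\begin{equation}\label{sums}
\sum_{i=k}^Jg_i\ell_i=\big(1+O(\sqrt\alpha)\big)g_kr_k,\qquad\sum_{i=k}^Ja_i\ell_i=\big(1+O(\sqrt\alpha)\big)a_kr_k .
\end{equation}
Since $a_k\ge c\log^{-3}n$ and $r_k\ge\log^{12}n$, uniformly in $k$,
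\begin{equation}\label{negl}
v_kr_k^{2/3}=o(g_kr_k),\qquad g_kr_k\ge c\log^9n .
\end{equation}

If $b\kappa<1$, then by (\ref{sumk}) the $v_k$ stay bounded. So $a_k=\bar a_k$ for all $k$, and $v_J\to(1-b\kappa)^{-2}$.

If $b\kappa>1$, then $v_J=v_{\max}$ and $a_J=\gamma\eps$ for large $n$. Indeed, suppose that $v_J<v_{\max}$. Each index $k<J$ with $a_k\ne\bar a_k$ multiplies $v_k$ by a fixed factor larger than $1$. So there are only $O(\log v_{\max})=O(\log\log n)$ such indices, and they contribute $o(1)$ to (\ref{sumk}). It would follow that $v_J^{-1/2}\le1-b\kappa+o(1)<0$.

\medskip\noindent\emph{The martingale.}
We define a process $Z$ on $[0,T]$, and write
\[
Y_k=T-Z_{T-r_k},\qquad G_k=\big\{|Y_i-v_ir_i|\le r_i^{2/3}\ \text{ for }0\le i\le k\big\},\qquad A=\{Z_T>T\}.
\]
On $[0,T-r_0]$ it is a standard Brownian motion. On the block $[T-r_k,T-r_{k+1}]$, $0\le k\le J$, it moves, given the past, as a compensated Poisson process of intensity $a_k^{-2}$. The jumps equal $+a_k$ on $G_k$ and $-a_k$ outside $G_k$.

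Cut the $k$th block into $N_k$ equal parts, with $N_k=\lfloor\ell_k/\eps^2\rfloor$ in the case (B1) and $N_k=\lfloor n/\log^2n\rfloor$ in the case (A1). In both cases $\sum N_k=o(n)$. Cut $[0,T-r_0]$ into $n-1-\sum N_k$ equal parts. Let $\xi_1,\dots,\xi_{n-1}$ be the increments of $Z/x$ over all these parts, in order of time, and let $\xi_n=0$. They are martingale differences for their natural filtration, with $\langle X\rangle_n=1$ and $X_n=Z_T/x$.

For the Gaussian steps, $\sqrt n\,\xi_i$ has variance $1+o(1)$, so they satisfy the required condition. For a step in the $k$th block, $\sqrt n\,\xi_i$ has the conditional law of $\pm L(\Pi-p)$, where $L=a_k/\eps$, $\Pi$ is Poisson with mean $p$, and $pL^2=\ell_k/(N_k\eps^2)$.

In the case (B1) we have $L=\gamma$ and $1\le pL^2\le2$. The third moment is $\pm\gamma$ times the variance. The variance is at least $1$ and $\EE e^{L|\Pi-p|}$ is bounded in terms of $\gamma$, so the Bernstein inequalities hold for all $H\ge H_0(\gamma)$. We take $H_0(\gamma)\ge2\gamma$.

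In the case (A1) we have $1\le L\le L_k$ and $pL^2\le2(r_k/T)\log^2n$. So $pL\to0$ and $pe^{c_0L}\le2/\log n$. Therefore $\EE e^{c_0L|\Pi-p|}\le\exp\{c_0Lp+pe^{c_0L}\}\to1<c_1$.

\begin{lemma}\label{follow}
If $\alpha$ is small enough, then $\PP(G_J|A)\to1$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the increment over a time $\ell$ of a compensated Poisson process with jumps $a$ and intensity $a^{-2}$. For $|a\lambda|\le\alpha$,
\begin{equation}\label{pmgf}
\log\EE e^{\lambda\Delta}=\ell\,\frac{e^{a\lambda}-1-a\lambda}{a^2}=\ell\Big(\frac{\lambda^2}2+\big(1+O(\alpha)\big)\frac{a\lambda^3}{6}\Big).
\end{equation}
Let $a>0$ and $0<au\le2\alpha$. After tilting with $\lambda=a^{-1}\log(1+au)\le u$, the variable $\Delta$ has mean $u\ell$ and variance $(1+au)\ell\le2\ell$. By Chebyshev's inequality, for $w\ge2\sqrt\ell$,
\begin{equation}\label{plow}
\PP(|\Delta-u\ell|\le w)\ge\tfrac12\exp\{-\ell\,\mathcal I(u)-uw\},
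\end{equation}
where
\[
\mathcal I(u)=\frac{(1+au)\log(1+au)-au}{a^2}=\frac{u^2}2-\big(1+O(\alpha)\big)\frac{au^3}6,\qquad 0\le\mathcal I'(u)\le u .
\]

Let $\HH_k$ be the $\sigma$-field generated by $Z$ up to time $T-r_k$. Put $u_J=v_J$, and for $i<J$ put $u_i=(v_ir_i-v_{i+1}r_{i+1})/\ell_i=(1+O(\sqrt\alpha))v_i$. On $G_i$, $i<J$, the event $G_{i+1}$ occurs if the next block increment is within $r_{i+1}^{2/3}$ of $Y_i-v_{i+1}r_{i+1}$. On $G_J$, the event $A$ occurs if the last block increment is within $r_J^{2/3}$ of $Y_J+2r_J^{2/3}$. In each case the target is $u_i\ell_i+O(r_i^{2/3})$. By (\ref{plow}) and (\ref{negl}), the conditional probability of success given $\HH_i$ is at least
\[
\exp\big\{-\tfrac12u_i^2\ell_i+(1-O(\sqrt\alpha))\,g_i\ell_i\big\}.
\]
For $i<J$, by (\ref{incr}) and the inequality $\sqrt q\,\log(1/q)\le1-q$,
\[
u_i^2\ell_i+v_{i+1}^2r_{i+1}-v_i^2r_i=\frac{q\,\ell_i}{(1-q)^2}\,(v_{i+1}-v_i)^2\le\big(4b^2+O(\sqrt\alpha)\big)g_i\ell_i .
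\]
Multiplying over $i=k,\dots,J$ and using (\ref{sums}), we obtain on $G_k$
\begin{equation}\label{on}
\PP(A|\HH_k)\ge\exp\big\{-\tfrac12v_k^2r_k+\big(1-2b^2-O(\sqrt\alpha)\big)g_kr_k\big\}.
\end{equation}

Now let $k<J$. On $G_k\setminus G_{k+1}$ the jumps are positive for the time $(1-q)r_k$ and negative for the remaining time $qr_k$. We bound $\mathbf 1_A$ by $e^{v_k(Z_T-T)}$ and use (\ref{pmgf}), (\ref{sums}) and (\ref{negl}). On $G_k$ this gives
\[
\PP(A\setminus G_{k+1}\,|\,\HH_k)\le\exp\big\{-\tfrac12v_k^2r_k+\big(1-2q+O(\sqrt\alpha)\big)g_kr_k\big\}.
\]
Since $q>b^2$, comparison with (\ref{on}) shows, for small $\alpha$, that
\[
\PP\big(A\cap(G_k\setminus G_{k+1})\big)\le e^{-c\log^9n}\,\PP(A).
\]

In the same way $\PP(A\setminus G_0)\le\exp\{-T/2-(1-O(\sqrt\alpha))g_0r_0\}$. The Gaussian version of (\ref{plow}) gives $\PP(G_0)\ge\frac12\exp\{-(T-r_0)/2-r_0^{2/3}\}$. Together with (\ref{on}) for $k=0$, this yields $\PP(A\setminus G_0)\le e^{-c\log^9n}\,\PP(A)$. The lemma follows by adding these $J+1=O(\log n)$ bounds.
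\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(i) By Lemma \ref{follow}, we may restrict both $\{Z_T>T+t\}$ and $A$ to $G_J$. On $G_J$ the ratio $v=Y_J/r_J$ tends to $(1-b\kappa)^{-2}$ uniformly. Condition on $\HH_J$ and consider the process
\[
u\longmapsto v\,\big(Z_{T-r_J+u/v^2}-Z_{T-r_J}\big),\qquad0\le u\le T'=v^2r_J .
\]
The event $A$ says that its final value exceeds $T'$. By (\ref{pmgf}) it satisfies (\ref{G}) with $\omega=Ca_J$, and $\sqrt{a_J}\,\log T'=O(\log\log n/\log n)\to0$. Theorem \ref{th3} with $\kappa=0$ applies to every sequence of admissible values of $Y_J$. Hence, uniformly on $G_J$,
\[
\frac{\PP(Z_T>T+t\,|\,\HH_J)}{\PP(A|\HH_J)}=e^{-vt}+o(1),
\]
which proves (i).

(ii) Now $a_J=\gamma\eps$ and $a_Jv_J=\alpha$. On $G_J$ the last block increment is $a_J(\Pi-\mu)$, where $\Pi$ is Poisson with mean $\mu=r_J/a_J^2$. There $A=\{\Pi\ge m\}$, where $m$ is the least integer greater than $\mu+Y_J/a_J$, and $m\ge(1+\alpha/2)\mu$. For $i\ge m$ we have $\PP(\Pi=i+1)\le\PP(\Pi=i)/(1+\alpha/2)$. Therefore
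\[
\PP(\Pi=m\,|\,\Pi\ge m)\ge\frac{\alpha}{2+\alpha}.
\]
If $\Pi=m$, then $0<Z_T-T\le\gamma\eps$. So, by Lemma \ref{follow}, the event $E=\{x<X_n\le x+\gamma/\sqrt n\}$ satisfies $\PP(E)\ge c\,\PP(X_n>x)$. This is (\ref{atom}).

Since $\xi_n=0$, we have $E\in\FF_{n-1}$. Define a second martingale $X'$ by changing only the last step. On $E$ it takes each of the values $\pm2\gamma/\sqrt n$ with probability $p_0/2$, and otherwise it is $0$. If the constant $p_0>0$ is small enough, $X'$ satisfies the chosen moment condition, and it satisfies (A2) with $\delta=2\gamma/\sqrt n$. The events $\{\max_kX_k>x\}$ and $\{\max_kX_k'>x\}$ coincide, while
\[
\PP(X_n'>x)=\PP(X_n>x)-\tfrac12p_0\,\PP(E)\le(1-c)\,\PP(X_n>x).
\]
Hence (\ref{reflect}) fails for at least one of $X$ and $X'$.
\end{proof}

\begin{thebibliography}{99}\footnotesize

\bibitem{Al79} Aleshkyavichene, A. K., 1979. On the probabilities of large deviations for the maximum of sums of independent random variables. \emph{Theory Probab. Appl.} \textbf{24}, 16--33.

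\bibitem{ACH97} Anderson, C. W., Coles, S. G. and H\"usler, J., 1997. Maxima of Poisson-like variables and related triangular arrays. \emph{Ann. Appl. Probab.} \textbf{7}, 953--971.

\bibitem{Bo82} Bolthausen, E., 1982. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} \textbf{10}, 672--688.

\bibitem{Cr38} Cram\'er, H., 1938. Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. \emph{Actualit\'es Sci. Indust.} \textbf{736}, 5--23.

\bibitem{DR78} Durrett, R. and Resnick, S. I., 1978. Functional limit theorems for dependent variables. \emph{Ann. Probab.} \textbf{6}, 829--846.

\bibitem{FGL13} Fan, X., Grama, I. and Liu, Q., 2013. Cram\'er large deviation expansions for martingales under Bernstein's condition. \emph{Stochastic Process. Appl.} \textbf{123}, 3919--3942.

\bibitem{FGL14} Fan, X., Grama, I. and Liu, Q., 2014. A generalization of Cram\'er large deviations for martingales. \emph{C. R. Acad. Sci. Paris, Ser. I} \textbf{352}, 853--858. arXiv:1503.06627.

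\bibitem{FGL20} Fan, X., Grama, I. and Liu, Q., 2020. Cram\'er moderate deviation expansion for martingales with one-sided Sakhanenko's condition and its applications. \emph{J. Theoret. Probab.} \textbf{33}, 749--787.

\bibitem{FS24} Fan, X. and Shao, Q.-M., 2024. Cram\'er's moderate deviations for martingales with applications. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{60}. arXiv:2204.02562.

\bibitem{FKS26} Fang, X., Koike, Y. and Su, Z.-Y., 2026. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.

\bibitem{GH00} Grama, I. and Haeusler, E., 2000. Large deviations for martingales via Cram\'er's method. \emph{Stochastic Process. Appl.} \textbf{85}, 279--293.

\bibitem{HH80} Hall, P. and Heyde, C. C., 1980. \emph{Martingale Limit Theory and Its Application.} Academic Press, New York.

\bibitem{Ji26} Jirak, M., 2026. Optimal Cram\'er-type moderate deviation principles, optimal transport and weak dependence. arXiv:2612.02925.

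\bibitem{KKS05} Khanin, K., Khmelev, D. and Sobolevskii, A., 2005. A blow-up phenomenon in the Hamilton--Jacobi equation in an unbounded domain. In \emph{Idempotent Mathematics and Mathematical Physics}, Contemp. Math. \textbf{377}, Amer. Math. Soc. arXiv:math/0312395.

\bibitem{LW09} Liu, Q. and Watbled, F., 2009. Exponential inequalities for martingales and asymptotic properties of the free energy of directed polymers in a random environment. \emph{Stochastic Process. Appl.} \textbf{119}, 3101--3132.

\bibitem{Pe54} Petrov, V. V., 1954. A generalization of Cram\'er's limit theorem. \emph{Uspekhi Mat. Nauk} \textbf{9}, 195--202.

\bibitem{Pe75} Petrov, V. V., 1975. \emph{Sums of Independent Random Variables.} Springer, Berlin.

\bibitem{Ra95} Ra\v ckauskas, A., 1995. Large deviations for martingales with some applications. \emph{Acta Appl. Math.} \textbf{38}, 109--129.

\end{thebibliography}

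\end{document}
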